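# Reinforcement Learning with Binary Segment Feedback on Random Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning (RL) with binary segment feedback, each of $K$ episodes of length $H$ is cut into $m$ segments, and each segment receives one logistic label. Du et al. (2025) obtained $\tilde O(\sqrt K)$ regret, improving exponentially as segments get shorter. Their labels are generated from *mean* rewards, although their sum feedback model has random rewards. We determine how far their results extend to labels generated from *realized* rewards.

We first give two instances with opposite optimal actions that no segment of any length distinguishes. We then show that arbitrarily small reward noise forces regret $HK^{1-o(1)}$ under every segmentation. In two settings where learning is possible, we find the minimax regret up to constants in the exponent. With equal segments, full-support transitions and one known reward, it is $HK\exp(-\Theta(\min\{\frac Hm,\frac mH\log K\}))$. Thus the best segment length is of order $\sqrt{\log K}$, and shorter segments are exponentially worse. With positive, repeatable rewards and distinct segment lengths $\ell_1<\ell_2<\cdots$, it is $HK\exp(-\Theta(\max\{j:j\ell_j\le\log K\}))$. There, equal segments always give linear regret, whereas unequal segments need not.

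---

Reinforcement learning (RL) often relies on people to judge an agent's behavior. A person can give a thumbs up to a short clip much more easily than a number to every action. Du et al. (2025) analyzed this as RL with binary segment feedback. They proved $\tilde O(\sqrt K)$ regret with a leading factor $\exp(\frac{Hr_{\max}}{2m})$, and concluded that more segments help greatly.

Their two feedback models treat randomness differently. Under sum feedback, each step produces a random reward. Under binary feedback, the label depends only on the mean rewards. However, a person judging a driving clip reacts to what happened in it, including events that the state does not record. This leads to a question: *What regret is possible, and which segments are best, when the label depends on the realized rewards?*

Since the sigmoid is nonlinear, one label probability does not determine a mean. This alone does not answer the question. An agent can mix actions within a segment and vary its length, and each choice gives a new nonlinear measurement of the reward distributions. A lower bound must match all of these measurements at once.

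Our contributions are as follows.

1. For arbitrary segmentations, we exhibit an exact symmetry of logistic labels that forces linear regret. We also prove a lower bound $HK\exp(-O((\log K)^{2/3}))$ for positive rewards with arbitrarily small noise.
2. For equal segments and one known reward, we prove upper and lower bounds with exponent $\min\{\frac Hm,\frac mH\log K\}$. The benefit of more segments reverses at length $\sqrt{\log K}$.
3. For unequal segments and positive rewards, we prove upper and lower bounds for every segmentation. What matters is the number of *distinct* short lengths.
4. We develop a construction that moves the mean of a distribution while keeping prescribed label probabilities exactly fixed.

## 1 Related Work

RL with one feedback signal per episode was studied by Efroni et al. (2021), Chatterji et al. (2021) and Zhang et al. (2025). The works closest to ours are Du et al. (2025) and Liu et al. (2026). The former asked how unequal segments should be chosen. The latter extended the theory to linear MDPs and to segmentations chosen in hindsight, and found that equal segments optimize their regret bound. Both generate binary labels from mean rewards, and their upper and lower bounds scale as $\sqrt K$. Our results do not contradict theirs. They show that this modeling choice is essential to the rate and to both conclusions about segments.

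Hidden randomness has been studied in preference learning. Siththaranjan et al. (2024) showed that comparisons with hidden context do not identify expected utility. Aiyer and Shao (2026) used polynomial approximation to bound the number of repeated comparisons needed for ranking under heterogeneity. In our problem, no realization is labeled twice, and further information comes only from sums of independent rewards. Assmus et al. (2026) found a different trade-off in segment length, caused by errors in value estimates.

Several of our ingredients are classical. The identity behind Theorem 3.1 is the acceptance ratio identity of Bennett (1976). Moment matching lower bounds go back at least to Lepski et al. (1999). Our estimator and its analysis are in the spirit of the denoised method of moments (Wu and Yang, 2020).

## 2 Formulation

We consider a finite episodic MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, known transitions $p$ and known initial distribution $\rho$. Each state-action pair has an unknown reward distribution on $[-r_{\max},r_{\max}]$. Given the trajectory, the rewards $R_1,\dots,R_H$ are drawn independently from these distributions. The agent observes the trajectory, but not the rewards.

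**Binary segment feedback.** Let $\mu(x)=1/(1+e^{-x})$. Each episode is partitioned into consecutive segments. Each segment $I$ independently receives one label, which is $1$ with probability $\mu(\sum_{h\in I}R_h)$ and $0$ otherwise. Deterministic rewards and equal segments give the binary model of Du et al. (2025).

Let $V^\pi$ be the expected total reward of policy $\pi$. The regret is
$$\mathcal R(K)=\mathbb E\sum_{t=1}^K\big(V^*-V^{\pi^t}\big).$$
We assume $K\ge\max\{H,3\}$. Positive constants $c,C$ may change from line to line. They may depend on $|\mathcal S|,|\mathcal A|,r_{\max}$ and the parameters $r_{\min},r_0,\sigma,p_0$ below, but never on $H$, $K$ or the segmentation.

**Label probabilities.** For a distribution $\nu$, let $r(\nu)$ be its mean and let $M_\nu(k)=\int e^{-kx}d\nu(x)$. Consider a segment with $j$ rewards $X_i\sim\nu$ and $l$ rewards equal to a constant $r_0$. Its label is $0$ with probability
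$$F_{j,l}(\nu)=\mathbb E\,\mu(-X_1-\dots-X_j-lr_0).$$
For every $n$, we have
$$\mu(-x)=\sum_{k=1}^n(-1)^{k-1}e^{-kx}+(-1)^ne^{-nx}\mu(-x).\tag{1}$$
Hence, if the segment sum is bounded below by a positive number,
$$F_{j,l}(\nu)=\sum_{k\ge1}(-1)^{k-1}M_\nu(k)^je^{-klr_0}.\tag{2}$$

**Two small MDPs.** Fix $0<\sigma<r_0$ with $r_0+\sigma\le r_{\max}$. A *safe* step has the known deterministic reward $r_0$. A *risky* step has an unknown reward distribution on $[r_0-\sigma,r_0+\sigma]$.

- The *bandit* has one state, one safe action and one risky action.
- The *fork* has an initial state and two absorbing states. The first action chooses between them, and determines whether all $H$ steps are safe or all are risky.

For $\sigma\le1$, the noise is $1$-sub-Gaussian, as the sum feedback model of Du et al. requires.

## 3 Reinforcement Learning with Arbitrary Segments

In this section, the agent may choose any partition of each episode after seeing its trajectory.

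### 3.1 Regret Lower Bound for Rewards of Both Signs

**Theorem 3.1.** Let $w=r_{\max}/2$. There are two instances with one state, two actions and two-point reward distributions such that every algorithm has, on one of them,
$$\mathcal R(K)\ge\frac{w(e^w-1)^2}{2(e^{2w}+e^w+1)}\,HK=\Omega\big(\min\{r_{\max},r_{\max}^3\}HK\big).$$

For $w=\log2$, the two reward distributions are
$$\tfrac47\delta_{\log4}+\tfrac37\delta_{-\log2}\qquad\text{and}\qquad\tfrac67\delta_{\log2}+\tfrac17\delta_{-\log4}.$$
Their means are $\frac57\log2$ and $\frac47\log2$. Swapping them changes the label probability of no segment, whatever its length or mix of actions.

The order of the linear term cannot be improved. Regret never exceeds $2r_{\max}HK$. Moreover, when $m=H$, the label $y$ gives a surrogate reward $4y-2$ with mean $2\,\mathbb E\tanh(R/2)$, which is within $r_{\max}^3/12$ of $\mathbb ER$.

### 3.2 Regret Lower Bound for Small Noise

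The example above needs rewards of both signs and two unknown actions. Removing both features still does not allow regret $HK^{1-\epsilon}$ for any fixed $\epsilon>0$.

**Theorem 3.2.** For every $\sigma\in(0,r_0)$ and every algorithm, there is an instance of the bandit with
$$\mathcal R(K)\ge c\,HK\exp\big(-C\min\{H^2,(\log K)^{2/3}\}\big).$$

*Proof sketch.* We construct two distributions for the risky action, with means on opposite sides of $r_0$. By Eq. (2), matching $M_\nu(1),\dots,M_\nu(n)$ hides the difference from all segments longer than order $\frac{\log K}{n}$. The label probabilities of shorter segments must be matched exactly.

To do so, we move $\nu$ in a direction orthogonal to the gradients of all these quantities. As functions of the reward value $x$, those gradients have period $2\pi i$. The gradient of the mean is $x$, which is not periodic. A quantitative version of this observation shows that $O(n)$ constraints still let the mean move by $e^{-O(n)}$. There are $O(\ell^2)$ kinds of segments of length at most $\ell$, and we balance $\ell^2$ against $\frac{\log K}{\ell}$. The full proof is in Appendix A.

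## 4 Reinforcement Learning with Equal Segments

We now take $m$ segments of length $L=H/m$, and define
$$n_{\rm eq}=\min\Big\{\frac Hm,\ \frac mH\log K\Big\}.$$

**Assumption 1.** All values $\rho(s)$ and $p(s'|s,a)$ are at least $p_0>0$. One known state-action pair, called the reference, has a known deterministic reward $r_0>0$.

The other rewards may have both signs.

### 4.1 Algorithm SegMoM for Equal Segments

SegMoM fits each reward distribution to a few label probabilities. A *type* is a known set of state-action pairs that share one reward distribution. In this section, each pair is its own type.

**Algorithm 1 (SegMoM).** The input is a set $\mathcal T$ of pairs $(j,l)$, called tests.

1. In each of the first $\lceil\sqrt K\rceil$ episodes, draw $H$ actions independently and uniformly, and play them.
2. For each type $x$ and test $(j,l)$, consider the first segment of length $j+l$ in each episode. Keep it if it consists of $j$ steps of type $x$ followed by $l$ reference steps. Let $\hat F^x_{j,l}$ be the fraction of kept segments labeled $0$, or $0$ if none is kept.
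3. Choose a distribution $\hat\nu_x$ on the known reward range that minimizes $\max_{(j,l)\in\mathcal T}|F_{j,l}(\hat\nu_x)-\hat F^x_{j,l}|$.
4. In all remaining episodes, play an optimal policy for the mean rewards $r(\hat\nu_x)$.

The minimizer exists by weak compactness. Here we use $\mathcal T=\{(j,L-j):1\le j\le2\lfloor\kappa n_{\rm eq}\rfloor\}$, where $\kappa>0$ is a small constant.

**Theorem 4.1.** Under Assumption 1, SegMoM satisfies $\mathcal R(K)\le C\,HK\exp(-c\,n_{\rm eq})$.

### 4.2 Regret Lower Bound for Equal Segments

**Theorem 4.2.** For every $\sigma\in(0,r_0)$ and every algorithm using $m$ equal segments, there is an instance of the bandit with $\mathcal R(K)\ge c\,HK\exp(-C\,n_{\rm eq})$.

The bandit satisfies Assumption 1, so the two theorems identify the minimax exponent up to constants.

The two terms in $n_{\rm eq}$ have simple meanings. Segments of length $L$ give only $L$ measurements of the risky distribution. On the other hand, the $k$-th term of Eq. (2) has size $e^{-\Theta(kL)}$, so only about $\frac{\log K}{L}$ terms exceed the sampling error.

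The second effect is the saturation of the sigmoid identified by Du et al. The first is absent from their model, and it dominates when $L\le\sqrt{\log K}$. In that range, the regret is $HKe^{-\Theta(H/m)}$, so finer segments are worse. The best rate is $HKe^{-\Theta(\sqrt{\log K})}$, attained when $L$ is of order $\sqrt{\log K}$.

## 5 Reinforcement Learning with Unequal Segments

Fix any partition of the episode, and let $\Lambda=\{\ell_1<\ell_2<\cdots\}$ be its set of distinct segment lengths. Define
$$n_\Lambda=\max\{j\le|\Lambda|:\ j\ell_j\le\log K\},$$
with $n_\Lambda=0$ if there is no such $j$.

**Assumption 2.** Rewards lie in a known interval $[r_{\min},r_{\max}]$ with $r_{\min}>0$. Types are repeatable: for every type $x$ and segment $I$, uniformly random actions make all steps of $I$ have type $x$ with probability at least $p_0^{|I|}$, where $p_0>0$.

Repeatability holds in every MDP whose transitions and initial distribution have full support. It also holds in the fork, with $p_0=\frac12$. No reference is required.

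### 5.1 Algorithm SegMoM for Unequal Segments

We use the tests $\mathcal T=\{(\ell_i,0):1\le i\le\lfloor\kappa n_\Lambda\rfloor\}$.

**Theorem 5.1.** Under Assumption 2, SegMoM satisfies $\mathcal R(K)\le C\,HK\exp(-c\,n_\Lambda)$.

### 5.2 Regret Lower Bound for Unequal Segments

**Theorem 5.2.** For every $\sigma\in(0,r_0)$ and every algorithm whose segments have lengths in $\Lambda$, there is an instance of the fork with $\mathcal R(K)\ge c\,HK\exp(-C\,n_\Lambda)$. This holds even if the partitions are chosen in hindsight.

Equal segments have $n_\Lambda\le1$, so they incur regret $\Omega(HK)$ on the fork for every $m$. Together with Theorem 3.1, this shows that neither half of Assumption 1 can be dropped.

The theorems also identify the best fixed partition into at most $m$ segments. Every such partition has $n_\Lambda\le\min\{m,\sqrt{2H},\sqrt{\log K}\}$. Conversely, let $j=\lfloor\min\{m-1,\sqrt H,\sqrt{\log K}\}\rfloor$. The lengths $1,2,\dots,j$, followed by the remainder of the episode, give $n_\Lambda\ge j$. Under Assumption 2, the optimal regret is therefore of order
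$$HK\exp\Big(-\Theta\big(\min\{m,\sqrt H,\sqrt{\log K}\}\big)\Big).$$

## 6 Conclusion

The $\sqrt K$ regret of binary segment feedback does not extend to labels on random rewards, however small the noise and however the segments are chosen. In the two settings that we characterize, short segments and equal segments, respectively, can be the worst choices.

Several questions remain. We have not matched the constants in the exponents, and we make no claim of computational efficiency. For the bandit with arbitrary segments and long episodes, our bounds place the power of $\log K$ in the exponent between $\frac12$ and $\frac23$. Our lower bounds also do not cover several labels on the same realized segment.

## References

- Aiyer, S. and Shao, H. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
- Assmus, E., Zhang, Q. and Ying, L. SP3O: Reinforcement learning from segment preferences without reward modeling. arXiv:2608.02951, 2026.
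- Bennett, C. H. Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.*, 1976.
- Chatterji, N., Pacchiano, A., Bartlett, P. and Jordan, M. On the theory of reinforcement learning with once-per-episode feedback. *NeurIPS*, 2021.
- Du, Y., Winnicki, A., Dalal, G., Mannor, S. and Srikant, R. Reinforcement learning with segment feedback. *ICML*, 2025.
- Efroni, Y., Merlis, N. and Mannor, S. Reinforcement learning with trajectory feedback. *AAAI*, 2021.
- Lepski, O., Nemirovski, A. and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- Liu, F., Wang, S., Dalal, G., Mannor, S. and Du, Y. Reinforcement learning with segment reward feedback under linear function approximation. arXiv:2610.08271, 2026.
- Macdonald, I. G. *Symmetric Functions and Hall Polynomials*. Oxford, 1995.
- Ransford, T. *Potential Theory in the Complex Plane*. Cambridge, 1995.
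- Siththaranjan, A., Laidlaw, C. and Hadfield-Menell, D. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.
- Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- Zhang, Z., Chen, Y., Lee, J. D., Du, S. S. and Wang, R. Minimax optimal regret bound for reinforcement learning with trajectory feedback. *ICML*, 2025.

# Appendix

## A Proofs for the Regret Lower Bounds

### A.1 Reduction to Two Instances

**Lemma A.1.** Consider two instances of a one-state, two-action MDP, or two instances of the fork. Suppose the mean of the first type exceeds that of the second by $\varepsilon$ in one instance, and falls below it by $\varepsilon$ in the other. Suppose the label probabilities differ by at most $\eta$ on every allowed segment. Then every algorithm has regret at least $\frac\varepsilon2HK(1-HK\eta)$ on one of the instances.

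*Proof.* Given the trajectory and its partition, the labels are independent. Couple the two runs so that they agree until a label differs. There are at most $HK$ labels, so the runs differ with probability at most $HK\eta$.

Let $Z\in[0,HK]$ count the steps of the first type. The two regrets are $\varepsilon(HK-\mathbb E_+Z)$ and $\varepsilon\,\mathbb E_-Z$. By the coupling, their sum is at least $\varepsilon HK(1-HK\eta)$. ∎

**Proof of Theorem 3.1.** For a distribution $\nu$ with $M_\nu(1)=1$, define a distribution $\nu^*$ by
$$\int\varphi\,d\nu^*=\int\varphi(-x)e^{-x}d\nu(x).$$
Then $M_{\nu^*}(1)=1$ and $\nu^{**}=\nu$. Let $Y$ be a sum of independent variables with such distributions $\nu_1,\dots,\nu_\ell$, and let $Y^*$ be the corresponding sum for $\nu_1^*,\dots,\nu_\ell^*$. Since $e^{-y}\mu(y)=\mu(-y)$,
$$\mathbb E\,\mu(-Y^*)=\mathbb E\big[e^{-Y}\mu(Y)\big]=\mathbb E\,\mu(-Y).$$
Thus the instances $(\nu,\nu^*)$ and $(\nu^*,\nu)$ have the same label probability on every segment.

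With $u=e^w$, take
$$\nu=\frac{u^2\delta_{2w}+(u+1)\delta_{-w}}{u^2+u+1},\qquad\nu^*=\frac{\delta_{-2w}+(u^2+u)\delta_w}{u^2+u+1}.$$
Then $M_\nu(1)=1$ and $r(\nu)-r(\nu^*)=w(u-1)^2/(u^2+u+1)$. Apply Lemma A.1 with $\eta=0$. ∎

### A.2 Construction of Matching Distributions

**Lemma A.2.** Fix $0<\sigma<r_0$. Let $n\ge1$, and let $\mathcal T$ be a set of at most $n$ integer pairs $(j,l)$ with $j\ge1$ and $l\ge0$. Suppose that either

- (i) $j+l\le n$ for all pairs in $\mathcal T$, or
- (ii) $l=0$ for all pairs in $\mathcal T$.

Then there are $\varepsilon\ge e^{-Cn}$ and distributions $\nu^\pm$ on $[r_0-\sigma,r_0+\sigma]$ with $r(\nu^\pm)=r_0\pm\varepsilon$ and
$$M_{\nu^+}(k)=M_{\nu^-}(k)\quad(1\le k\le n),\qquad F_{j,l}(\nu^+)=F_{j,l}(\nu^-)\quad((j,l)\in\mathcal T).$$

*Proof.* Choose $\alpha\in(r_0-\sigma/2,r_0)$ such that $\alpha/r_0$ is a quadratic irrational. By Liouville's theorem, there is $\gamma>0$, independent of $n$, such that
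$$|j\alpha+lr_0|\ge\gamma/n\quad\text{for all integer pairs }(j,l)\ne(0,0)\text{ with }|j|\le n.\tag{3}$$

Let $U$ be the uniform distribution on $I=[r_0,3r_0-2\alpha]$, and let $\|\cdot\|_2$ be the norm of $L^2(U)$. Define
$$\mathcal U=\Big\{f\in C(I):\int f\,dU=1,\ \|f-1\|_\infty<1\Big\},\qquad\nu_f=\tfrac12\delta_\alpha+\tfrac12fU.$$
Each $\nu_f$ is a distribution on $[r_0-\sigma,r_0+\sigma]$, and $r(\nu_1)=r_0$. Writing $M=M_{\nu_f}$, we have
$$1\le2e^{k\alpha}M(k)\le1+e^{-k(r_0-\alpha)},\qquad M(k+1)\le e^{-\alpha}M(k).\tag{4}$$

The derivative of $f\mapsto F_{j,l}(\nu_f)$ in a direction $\Delta$ is $\frac j2\int g_{j,l}\Delta\,dU$, where
$$g_{j,l}(x)=\mathbb E\,\mu\Big(-x-\sum_{i<j}X_i-lr_0\Big)=\sum_{k\ge1}(-1)^{k-1}M(k)^{j-1}e^{-klr_0}e^{-kx}.$$
Let $q=|\mathcal T|$ and $N=C_1n$, where $C_1$ is a large integer chosen in Step 1. All estimates below are uniform over $f\in\mathcal U$.

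*Step 1: finitely many coefficients control the rest.* For real numbers $c_{j,l}$, put
$$Q(k)=\sum_{(j,l)\in\mathcal T}c_{j,l}M(k)^{j-1}e^{-klr_0},\qquad B=\max_{N<k\le N+q}|Q(k)|.$$
We claim that
$$\sup_{k>N}|Q(k)|\le e^{Cn}B,\quad\text{and }B=0\text{ only if all }c_{j,l}=0.\tag{5}$$
If $q=0$, we set $B=0$, and there is nothing to prove.

In case (ii), $Q(k)=P(M(k))$, where $P$ is a combination of $q$ distinct monomials. Interpolate $P$ at $M(N+1),\dots,M(N+q)$. By Eq. (4), the logarithms of these nodes are $\alpha$-separated, and all later values $M(k)$ lie below them. Lemma C.1 gives uniqueness of the interpolant and $|Q(k)|\le q\Gamma(\alpha)B$ for all $k>N$. This proves Eq. (5).

In case (i), order the numbers $e^{-(j-1)\alpha-lr_0}$ as $1\ge z_1>\dots>z_q$. By Eq. (3), their logarithms are $\gamma/n$-separated. By Eq. (4), for $k\ge0$,
$$Q(N+1+k)=\sum_{i=1}^qd_iz_i^k(1+\xi_{ik}),\qquad0\le\xi_{ik}\le\xi:=\big(1+e^{-N(r_0-\alpha)}\big)^n-1.$$
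Here each $d_i$ equals the corresponding $c_{j,l}$ times a positive number. For $0\le k<q$, define
$$Q_0(k)=\sum_id_iz_i^k,\qquad\omega_k=z_1\cdots z_{q-1-k}\le1,\qquad D=\max_{i,\ 0\le k<q}\omega_k|d_i|z_i^k.$$

Fix $i$, and expand $\prod_{h\ne i}(y-z_h)=\sum_k\pi_ky^k$. Then $|\pi_k|\le\binom{q-1}{k}\omega_k$, so
$$|d_i|\prod_{h\ne i}|z_i-z_h|=\Big|\sum_k\pi_kQ_0(k)\Big|\le2^n\max_{k<q}\omega_k|Q_0(k)|.$$
For every $k<q$, separation gives
$$\prod_{h\ne i}|z_i-z_h|\ge z_1\cdots z_{i-1}z_i^{q-i}\prod_{s\ge1}\big(1-e^{-s\gamma/n}\big)^2\ge\omega_kz_i^k\,e^{-\pi^2n/(3\gamma)}.$$
The last inequality uses $z_1\cdots z_{i-1}z_i^{q-i}=\prod_{s<q}\max\{z_s,z_i\}$ and $\int_0^\infty-\log(1-e^{-s})\,ds=\pi^2/6$.

Also, $\omega_k|Q_0(k)|\le B+n\xi D$. Combining these bounds gives $D\le e^{C_0n}(B+n\xi D)$, with $C_0$ independent of $C_1$. Choose $C_1$ so that $e^{C_0n}n\xi\le\frac12$ for every $n\ge1$. Then $D\le2e^{C_0n}B$.

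Since $\omega_{q-1}=1$ and $z_i\le1$, we have $|Q(N+1+k)|\le2qD$ for all $k\ge q-1$. If $B=0$, then $D=0$ and all $d_i$ vanish. This proves Eq. (5).

*Step 2: the function $x$ is far from the gradients.* Let $W_f$ be the span of $1,e^{-x},\dots,e^{-Nx}$ and the functions $g_{j,l}$ for $(j,l)\in\mathcal T$. We claim that every $E(x)=\beta x+v(x)$ with $v\in W_f$ satisfies
$$|\beta|+\sup_I|E|\le e^{C_2n}\|E\|_2.\tag{6}$$

Write $v(x)=\sum_{k\ge0}v_ke^{-kx}$. For $k>N$, we have $|v_k|=|Q(k)|$ for some $Q$ as in Step 1. Hence
$$\sup_k|v_k|\le e^{Cn}\max_{k\le N+n}|v_k|.$$
The function $v$ is holomorphic on $\operatorname{Re}x>0$ and has period $2\pi i$.

Let $J=r_0+i[0,2\pi]$ and $T=\sup_{I\cup J}|E|$. Periodicity gives $2\pi i\beta=E(r_0+2\pi i)-E(r_0)$, so $|\beta|\le T$. Fourier inversion on $J$ then gives $|v_k|\le Ce^{kr_0}T$. Using this for $k\le N+n$, we obtain $\sup_k|v_k|\le e^{Cn}T$. Consequently, $|E|\le e^{Cn}T$ on the rectangle
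$$\Omega=\{r_0/2<\operatorname{Re}x<3r_0,\ |\operatorname{Im}x|<7\}.$$
Lemma C.2 yields $T\le C\|E\|_2^\theta(e^{Cn}T)^{1-\theta}$. Rearranging proves Eq. (6).

The listed generators of $W_f$ are linearly independent on $I$. Indeed, a vanishing combination has all $v_k=0$. By Eq. (5), its coefficients on the $g_{j,l}$ vanish, and then so do the others.

*Step 3: moving the mean.* Let $E_f$ be $x$ minus its orthogonal projection onto $W_f$. Apply Eq. (6) with $\beta=1$. It shows that $\Delta(f)=E_f/\|E_f\|_2^2$ is well defined, and
$$\Delta(f)\perp W_f,\qquad\int x\,\Delta(f)\,dU=1,\qquad\|\Delta(f)\|_\infty\le e^{2C_2n}.$$
The generators depend polynomially on $f$, and their Gram matrix is invertible. Thus $\Delta:\mathcal U\to C(I)$ is locally Lipschitz. Since $1\in W_f$, we also have $\int\Delta(f)\,dU=0$.

Consider the differential equation $\frac{d}{d\tau}f_\tau=\Delta(f_\tau)$ with $f_0=1$. By the Picard–Lindelöf theorem and the bound on $\Delta$, it has a solution in $\mathcal U$ for $|\tau|\le\tau_0:=\frac12e^{-2C_2n}$.

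Orthogonality keeps $M(1),\dots,M(N)$ and every $F_{j,l}$ with $(j,l)\in\mathcal T$ constant along this solution. Meanwhile, $r(\nu_{f_\tau})=r_0+\tau/2$. Take $\nu^\pm=\nu_{f_{\pm\tau_0}}$. ∎

### A.3 Proofs of Theorems 3.2, 4.2 and 5.2

Let $C_3=\max\{1,3/(r_0-\sigma)\}$. In each proof, the risky type has the distributions $\nu^\pm$ of Lemma A.2.

Consider a segment of length $\ell$. The first $n$ terms of Eq. (1) have equal expectations in the two instances. The two remainders have the same sign, and size at most $e^{-n\ell(r_0-\sigma)}$. Thus, if $n\ell\ge C_3\log K$, the label probabilities differ by at most $K^{-3}\le\frac1{2HK}$.

Suppose that $\mathcal T$ covers every other allowed segment containing a risky step. Then Lemma A.1 gives regret at least $\frac14e^{-Cn}HK$. It remains to choose $n$ and $\mathcal T$.

**Proof of Theorem 3.2.** Let $\ell_0=\min\{H,\lceil(\log K)^{1/3}\rceil\}$. Use case (i) with $n=\lceil C_3\ell_0^2\rceil$ and $\mathcal T=\{(j,l):j\ge1,\ l\ge0,\ j+l\le\ell_0\}$. Any longer segment satisfies $n\ell\ge C_3\log K$. ∎

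**Proof of Theorem 4.2.** One choice is case (i) with $n=L$ and $\mathcal T=\{(j,L-j):1\le j\le L\}$. Another is $n=\lceil C_3(\log K)/L\rceil$ and $\mathcal T=\emptyset$. Use the choice with the smaller $n$. ∎

**Proof of Theorem 5.2.** Every segment of the fork is entirely safe or entirely risky. Use case (ii) with $n=\lceil C_3(n_\Lambda+1)\rceil$ and $\mathcal T=\{(\ell_i,0):i\le n_\Lambda\}$. Every other length $\ell\in\Lambda$ satisfies $(n_\Lambda+1)\ell>\log K$. ∎

## B Proofs for the Regret Upper Bounds

Throughout this section, we write $b=r_{\max}$.

**Lemma B.1.** Suppose SegMoM uses at most $C\log K$ tests. Suppose that, for each type and test, an exploration episode yields a kept segment with probability at least $K^{-1/8}$. Suppose also that any two distributions on the reward range whose test values differ by at most $2K^{-1/8}$ have means within $\varepsilon$. Then
$$\mathcal R(K)\le2\varepsilon HK+CH\sqrt K.$$

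*Proof.* Fix a type and a test. By the Chernoff bound, at least $K^{3/8}/2$ segments are kept, except with probability $e^{-K^{3/8}/8}$. Condition on such trajectories. By Hoeffding's inequality, the estimate has error at most $K^{-1/8}$, except with probability $2e^{-K^{1/8}}$.

A union bound over types and tests gives total failure probability at most $C/\sqrt K$. Outside this event, the fitted and true test values differ by at most $2K^{-1/8}$. All fitted means are then $\varepsilon$-accurate, and the final policy is $2\varepsilon H$-optimal. Exploration and the failure event together cost at most $CH\sqrt K$. ∎

### B.1 Proof for Equal Segments

**Lemma B.2.** There is a constant $\kappa_0>0$ with the following property. Let $1\le n\le\kappa_0L$, and let $\nu,\nu'$ be distributions on $[-b,b]$ such that
$$|F_{j,L-j}(\nu)-F_{j,L-j}(\nu')|\le e^{-nLr_0/2}\qquad(1\le j\le2n).$$
Then $|r(\nu)-r(\nu')|\le Ce^{-cn}$.

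*Proof.* Let $w_k=e^{-kLr_0}$, $u_k=e^{kr_0}M_\nu(k)$ and $u'_k=e^{kr_0}M_{\nu'}(k)$. For $k\le n$, both $u_k$ and $u'_k$ lie in $(0,R]$, where $R=e^{2nb}$. Define the step function
$$G(y)=\sum_{k=1}^n(-1)^{k-1}w_k\big(\mathbf 1\{y<u_k\}-\mathbf 1\{y<u'_k\}\big).$$

Take $\kappa_0\le\min\{r_0/(8b),r_0/2\}$. Each tested segment then has sum at least $Lr_0-4nb\ge Lr_0/2$. By Eq. (1), for $1\le j\le2n$,
$$\Big|\int_0^Ry^{j-1}G(y)\,dy\Big|=\frac1j\Big|\sum_{k=1}^n(-1)^{k-1}w_k\big(u_k^j-(u'_k)^j\big)\Big|\le2e^{-nLr_0/2}.$$

The function $G$ has $d<2n$ sign changes. Choose a monic polynomial $P$ of degree $d$, with roots in $[0,R]$, such that $PG$ has constant sign. The absolute values of its coefficients sum to at most $(1+R)^{2n}$. Therefore
$$\int_0^R|PG|\,dy\le2(1+R)^{2n}e^{-nLr_0/2}.$$

Let $I_k$ be the open interval between $u_k$ and $u'_k$. Since $L\ge1/\kappa_0$, we have $w_{k+1}\le w_k/3$. The first nonzero term of $G(y)$ thus dominates the others, and $|G|\ge w_k/2$ on $I_k$.

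The Korkin–Zolotarev inequality states that every monic polynomial $P$ of degree $d$ satisfies $\int_{I'}|P|\ge4(|I'|/4)^{d+1}$ on every interval $I'$. Apply it to $I_k$, and use $d+1\le2n$. For $k\le n/4$, we obtain
$$\min\{1,|I_k|/4\}\le(1+R)\,e^{(k-n/2)Lr_0/(2n)}\le2e^{2nb-Lr_0/8}.$$
For small $\kappa_0$, the right side is at most $4^{-n-1}$. Hence $|M_\nu(k)-M_{\nu'}(k)|\le|I_k|\le4^{-n}$ for $k\le n/4$. Apply Lemma C.3 with $\lfloor n/4\rfloor$ moments. ∎

**Proof of Theorem 4.1.** Let $n=\lfloor\kappa n_{\rm eq}\rfloor$ with $\kappa\le\kappa_0$. If $n=0$, the trivial bound $2bHK$ suffices. Otherwise, $1\le L\le nL\le\kappa\log K$.

Each test yields a kept segment with probability at least $(p_0/|\mathcal A|)^L$. For small $\kappa$, this is at least $K^{-1/8}$, and also $2K^{-1/8}\le e^{-nLr_0/2}$. Lemmas B.1 and B.2 give
$$\mathcal R(K)\le CHK\big(e^{-cn}+K^{-1/2}\big).$$
Since $n_{\rm eq}\le\sqrt{\log K}$, the theorem follows. ∎

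### B.2 Proof for Unequal Segments

**Lemma B.3.** Let $a=r_{\min}$, and let $\nu,\nu'$ be distributions on $[a,b]$. Suppose that positive integers $\ell_1<\dots<\ell_n$ satisfy
$$|F_{\ell_i,0}(\nu)-F_{\ell_i,0}(\nu')|\le e^{-an\ell_n}\qquad(1\le i\le n).$$
Then $|r(\nu)-r(\nu')|\le Ce^{-cn}$.

*Proof.* We may assume that $n$ exceeds a large constant. Let $y_k=M_\nu(k)$ and $y'_k=M_{\nu'}(k)$. Both lie in $[e^{-kb},e^{-ka}]$, and the logarithm of each sequence decreases by at least $a$ at every step.

Let $t=\lfloor n/2\rfloor$, fix $1\le j\le at/(2b)$, and put
$$d_j=\min_{1\le k\le t}|\log(y_j/y'_k)|.$$
We first show that $d_j$ is small. Suppose $d_j>0$. The set $Z=\{y_1,y'_1,\dots,y_t,y'_t\}$ has at most $n$ elements. By Lemma C.1, there is a polynomial $P(y)=\sum_{i\le|Z|}c_iy^{\ell_i}$ that equals $1$ at $y_j$ and $0$ on the rest of $Z$.

On each side of $\log y_j$, the $s$-th nearest point $\log y'_k$ with $k\le t$ is at distance at least $d_j+(s-1)a$. Lemma C.1 therefore gives
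$$|P(y)|\le B\,|y|/y_j\quad\text{for complex }|y|\le y_j,\qquad B=\Gamma(a)^2\coth^2(d_j/2).$$
By Cauchy's estimate, $|c_i|\le By_j^{-\ell_n}\le Be^{an\ell_n/4}$. For $k>t$, we have $\max\{y_k,y'_k\}/y_j\le e^{-ka+jb}\le e^{-ka/2}$.

By Eq. (2),
$$\sum_{k\ge1}(-1)^{k-1}\big(P(y_k)-P(y'_k)\big)=\sum_ic_i\big(F_{\ell_i,0}(\nu)-F_{\ell_i,0}(\nu')\big).$$
The terms on the left with $k\le t$ sum to $\pm1$. Hence
$$1\le2B\sum_{k>t}e^{-ka/2}+nBe^{-3an\ell_n/4}\le CBe^{-an/4}.$$
It follows that $d_j\le d:=Ce^{-an/8}$, and $d<a/2$ for large $n$. The same conclusion holds with $\nu$ and $\nu'$ exchanged.

Next, we show by induction that $|\log(y_j/y'_j)|\le d$ for all $j\le at/(2b)$. By symmetry, assume $y_j\ge y'_j$. Choose $k$ with $|\log(y_j/y'_k)|\le d$. If $k<j$, the induction hypothesis gives $|\log(y_j/y_k)|\le2d<a$, which is impossible. Thus $k\ge j$, so $y'_k\le y'_j\le y_j$, and the claim follows.

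In particular, $|y_j-y'_j|\le Ce^{-an/8}$ for these $j$. Apply Lemma C.3 with $\lfloor c'n\rfloor$ moments, for a sufficiently small constant $c'>0$. ∎

**Proof of Theorem 5.1.** Let $n=\lfloor\kappa n_\Lambda\rfloor$. The case $n=0$ is trivial. Otherwise, $1\le\ell_n\le n\ell_n\le\kappa\log K$. For small $\kappa$, we have $p_0^{\ell_n}\ge K^{-1/8}$ and $2K^{-1/8}\le e^{-r_{\min}n\ell_n}$. Apply Lemmas B.1 and B.3, and use $n_\Lambda\le\sqrt{\log K}$. ∎

## C Technical Tools

**Lemma C.1 (Interpolation with prescribed exponents).** Let $0\le e_1<\dots<e_q$ be integers, and let $z_1,\dots,z_q$ be distinct positive numbers. Interpolation at these nodes by combinations of $y^{e_1},\dots,y^{e_q}$ has a unique solution. Let $P_j$ be the interpolant equal to $1$ at $z_j$ and $0$ at the other nodes. For complex $|y|\le z_j$,
$$|P_j(y)|\le\Big(\frac{|y|}{z_j}\Big)^{e_1}\prod_{i\ne j}\coth\frac{|\log(z_i/z_j)|}{2}.$$
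If the numbers $\log z_i$ are $\alpha$-separated, the product is at most $\Gamma(\alpha):=\prod_{s\ge1}\coth^2(s\alpha/2)<\infty$.

*Proof.* The bialternant formula (Macdonald, 1995) states that
$$\det(z_i^{e_h})=\prod_iz_i^{e_1}\cdot\prod_{i<h}(z_h-z_i)\cdot s(z),$$
where $s$ is a nonzero Schur polynomial, whose coefficients are nonnegative. In particular, the determinant is nonzero.

By Cramer's rule, $P_j(y)$ is this determinant with $y$ in place of $z_j$, divided by the original determinant. When $|y|\le z_j$, the ratio of the Schur factors has modulus at most $1$. Finally,
$$\frac{|y-z_i|}{|z_j-z_i|}\le\frac{z_j+z_i}{|z_j-z_i|}=\coth\frac{|\log(z_i/z_j)|}{2}.\qquad∎$$

**Lemma C.2 (Propagation of smallness).** Let $I,J,\Omega$ and $\|\cdot\|_2$ be as in the proof of Lemma A.2. There are constants $C$ and $\theta\in(0,1)$ such that every bounded holomorphic function $E$ on $\Omega$ satisfies
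$$\sup_{I\cup J}|E|\le C\|E\|_2^\theta\big(\sup_\Omega|E|\big)^{1-\theta}.$$

*Proof.* Assume $E\not\equiv0$. Let $A_0=\sup_I|E|$ and $A_1=\sup_\Omega|E|$. The two-constants theorem (Ransford, 1995) gives $|E(x)|\le A_0^{\omega(x)}A_1^{1-\omega(x)}$, where $\omega$ is the harmonic measure of $I$ in $\Omega\setminus I$, extended by $1$ on $I$. The function $\omega$ is positive and continuous on $\Omega$. Hence $\omega\ge\theta_0>0$ on the compact set $I\cup J$, and $|E|\le A_0^{\theta_0}A_1^{1-\theta_0}$ there.

Cauchy's estimate gives $|E'|\le CA_1$ on $I$. So $|E|\ge A_0/2$ on a subinterval of length at least $cA_0/A_1$. This yields $A_0^3\le CA_1\|E\|_2^2$. Take $\theta=2\theta_0/3$. ∎

**Lemma C.3 (From moments to the mean).** Let $n\ge0$. If distributions $\nu,\nu'$ on $[-b,b]$ satisfy $|M_\nu(k)-M_{\nu'}(k)|\le4^{-n}$ for $1\le k\le n$, then $|r(\nu)-r(\nu')|\le Ce^{-cn}$.

*Proof.* With $u=e^{-x-b}\in[e^{-2b},1]$, we have $x+b=\sum_{i\ge1}(1-u)^i/i$. The remainder after $n$ terms lies in $[0,e^{2b}(1-e^{-2b})^n]$. The first $n$ terms form a polynomial in $u$, and the absolute values of its coefficients sum to at most $2^{n+1}$. Since $\int u^k\,d\nu=e^{-kb}M_\nu(k)$, we obtain
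$$|r(\nu)-r(\nu')|\le e^{2b}(1-e^{-2b})^n+2^{n+1}4^{-n}.\qquad∎$$
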